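# Counting Dropout Clusters: Polynomial Scores, Noise Stability, and Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

The dropout masks of a network form a hypercube, and the masks with a small generalization gap split into connected clusters. We ask how many clusters there are. Suppose the gap is a polynomial of degree $k$ in the mask. Under squared loss, this holds for last-layer dropout in any network and for deep linear networks. We prove that $\exp(O(k^2\log^2(2k)/\eta^2))$ clusters contain all generalizing masks except a set of dropout probability $\eta$, at any fixed retain probability. The bound does not depend on the width, the weights, the data, or the generalization threshold. Its exponent is optimal apart from the factor $\log^2(2k)$. We also obtain a cover of this size by sets within which all effective resistances are $(2+o(1))/d$, where $d$ is the number of mask bits. The main step extends the recent Gotsman–Linial noise bound from the sign of a polynomial to the individual components on which that sign is constant.

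## 1 Introduction

Dropout [1] evaluates a network under random binary masks. Dhayalkar [2] arranges these masks as a hypercube, scores each by its generalization gap, and argues that the low-scoring masks form large clusters of low effective resistance. That picture leaves open whether dropout draws its good subnetworks from a few clusters, or from more and more of them as the network widens.

The two simplest answers fail, even for a linear model. Almost every mask can generalize while no cluster holds much more than half of the probability. There can also be exponentially many clusters. We therefore count the clusters needed to cover the generalizing masks up to probability $\eta$.

We show that this number is bounded in terms of $\eta$, the retain probability, and the degree of the score. No assumption on training is needed, and the threshold is not relaxed along connecting paths. For fixed degree $k\ge2$ and fixed retain probability, the worst-case count is $\exp(\Theta(\eta^{-2}))$.

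The contributions are: (1) a dimension-free cluster count; (2) a nearly matching lower bound, attained by a single neuron; (3) an asymptotically exact resistance estimate; (4) noise stability for the sign components of a polynomial; and (5) an improved tail bound for the sensitivity of polynomial threshold functions. Section 4 states the results, and the Appendix proves them.

## 2 Related Work

Dropout stability has been used to connect trained networks by continuous low-loss paths in weight space [3, 4]. Here the weights are fixed and paths consist of single-bit changes of the mask, as in [2].

Our clusters are nodal domains of a polynomial on the cube. Exact nodal counts have been studied for hypercube eigenfunctions [5, 6]. Coarse counts on manifolds discard shallow domains and have dimension-dependent constants [7]. To our knowledge, a dimension-free count on the cube has not been stated before.

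In Gaussian space, such a count follows from isoperimetry and Kane's surface area bound [8]. The corresponding route on the cube uses Talagrand's inequality [9] and Boolean surface area. The best known surface area bounds [10, 11] lead to $\exp((\log d)^{O_k(1)}/\eta^2)$ clusters. This route cannot remove $d$, because Boolean surface area is unbounded even for halfspaces [12].

OpenAI [13] recently proved the asymptotic Gotsman–Linial conjecture and the resulting $O(k\sqrt\delta)$ noise sensitivity bound. We use both. Noise sensitivity alone does not control clusters, since a set of tiny measure can separate large regions (Section 5.2).

Several ideas in the proofs have earlier sources. Lemma 2 adapts Kronecker's rank bound for Hankel operators [14], using the degree filtration and parity reflection that also appear in [13]. Theorem 1 is related to the restriction lemmas of [15, 16] and uses the sampling identity of [17]. Theorem 2 uses the unitary rotation method of [18], a gradient formula from [19], and a smoothing idea related to [20]. Theorem 5 combines recursive sparse cuts [21] with random path flows [22]. General decompositions into sets of low resistance appear in [23].

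## 3 Preliminaries and Conceptual Framework

### 3.1 Masks, Scores, and Clusters

Let $G$ be the hypercube on $V=\{0,1\}^d$. For a mask $M$, the contribution score $C(M)$ is the test loss of $f_{\theta\odot M}$ minus its training loss. All losses are assumed finite. Set
$$\mathcal G_\epsilon=\{M:C(M)<\epsilon\}.$$
A **cluster** is a connected component of the subgraph induced by $\mathcal G_\epsilon$. Effective resistance in this induced subgraph, with unit resistors, is denoted by $\rho$. The dropout law is $\mu_p=\mathrm{Bernoulli}(p)^d$, where $0<p<1$, and $q=\min(p,1-p)$.

Throughout, $C$ is a multilinear polynomial of degree at most $k$, with $k\ge1$. Adding a small positive constant to $C-\epsilon$ gives a nowhere-zero polynomial $P$ with $\mathcal G_\epsilon=\{P<0\}$. Our upper bounds hold for every such $P$.

### 3.2 Crossing Edges, Cells, and Noise

We also write masks as $x,y$, and $x^j$ is $x$ with bit $j$ flipped. An edge is **crossing** if $P$ has opposite signs at its ends. Let $s(x)$ count the crossing edges at $x$.

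It is useful to allow an additional set $Z$ of deleted edges, with $b(x)$ of them at $x$. A **cell** is a component of $G$ after deleting $Z$ and all crossing edges. Write $K(x)$ for the cell of $x$. When $Z$ is empty, the cells inside $\mathcal G_\epsilon$ are the clusters.

A **$\delta$-pair** $(x,y)$ consists of a uniform $x$ and a copy $y$ in which each bit is flipped independently with probability $\delta$. Expectations over masks are uniform unless marked otherwise. The notation $\lesssim$ hides an absolute constant.

### 3.3 Operators and Quoted Results

Let $A$ be the adjacency matrix of $G$. We identify a function with multiplication by that function. For $\Phi$ on $V$ with values in a finite-dimensional Euclidean space, define
$$D_\Phi=A\Phi-\Phi A,\qquad |\nabla\Phi|^2(x)=\sum_j|\Phi(x^j)-\Phi(x)|^2 .$$
The operator $D_\Phi$ takes scalar functions to vector-valued functions. Its entry on an edge $(x,y)$ is $\Phi(y)-\Phi(x)$. For an operator with singular values $\sigma_i$, put $\|X\|_a=(2^{-d}\sum_i\sigma_i^a)^{1/a}$.

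We use three known results.

- **(F1)** [13] We have $\mathbb E s\le8k\sqrt d$. For a $\delta$-pair with $0<\delta\le1/2$, we have $\Pr[P(x)P(y)<0]\le8\sqrt2\,k\sqrt\delta$.
- **(F2)** [24, Theorem 10.21] If $\deg g\le\ell$, then $\|g\|_{L^4(\mu_p)}\le(9/q)^{\ell/4}\|g\|_{L^2(\mu_p)}$.
- **(F3)** [25] Suppose a graph has maximum degree at most $d$, and every set $S$ of at most half its vertices has at least $\iota|S|$ boundary edges. Then its Laplacian has spectral gap at least $\iota^2/(2d)$.

## 4 Theoretical Results

### Lemma 1: Polynomial Contribution Scores

Under squared loss, for arbitrary weights and data, one may take:

1. $k=2$ for any network in which only the weights or inputs of the final linear layer are masked;
2. $k=2L$ for a linear network with $L$ masked weight layers;
3. $k=2(1+a+\dots+a^{L-1})$ for $L$ masked weight layers with polynomial activations of degree $a$.

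*The proof is in Appendix A.1.*

**Interpretation:** The degree does not depend on width. The first case includes one-hidden-layer ReLU networks with dropout on the hidden units.

### Lemma 2: Commutators of Rational Functions

Let $\Phi=N/W$ satisfy $|\Phi|\le1$ on $V$. Suppose $N$ is vector-valued, $W$ is scalar and nowhere zero, and both have degree at most $m$. Then
$$\|D_\Phi\|_1\le4m,\qquad \mathbb E|\nabla\Phi|^2\le(4m)^{2/3}\bigl(3\,\mathbb E|\nabla\Phi|^4\bigr)^{1/3}.$$

*The proof is in Appendix A.2.*

**Interpretation:** The norm $\|D_\Phi\|_1$ plays the role of a perimeter. Degree controls it however sharply $\Phi$ varies.

### Theorem 1: Cutting Away Fragile Masks

For every $0<\lambda\le1/2$ there is a function $\chi:V\to[0,1]$ such that
$$\|D_\chi\|_1\le8k,\qquad \chi(x)s(x)\le\frac1\lambda\ \text{ for all }x,\qquad \mathbb E(1-\chi)\lesssim k^{9/2}\sqrt\lambda .$$

*The proof is in Appendix A.3.*

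**Interpretation:** Masks with many crossing edges can be suppressed at a perimeter cost independent of $\lambda$. This is how we handle thin separating sets.

#### Corollary 1.1: Sensitivity Tails

For every $m\ge1$,
$$\Pr[s\ge m]\lesssim \frac{k^{9/2}}{\sqrt m},\qquad\text{and}\qquad \mathbb E\sqrt s\lesssim k^{9/2}\log(2d).$$

*The proof is at the end of Appendix A.3.*

**Interpretation:** The bounds in [10] are $(\log m)^{O_k(1)}/\sqrt m$ and $(\log d)^{O_k(1)}$. The corollary removes the logarithm from the first, reduces the second to one logarithm, and makes both polynomial in $k$.

### Theorem 2: Noise Stability of Cells

For every edge set $Z$ and every $\delta$-pair with $0<\delta\le1/2$,
$$\Pr[K(x)\ne K(y)]\lesssim k\log(2k)\sqrt\delta+\delta\,\mathbb E b .$$

*The proof is in Appendix A.4.*

**Interpretation:** By (F1), a perturbed mask usually stays on the same side of the threshold. With $Z$ empty, Theorem 2 shows that it is usually joined to the original mask by a whole path on that side.

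### Theorem 3: A Width-Free Number of Clusters

There is an absolute constant $c_1$ with the following property. For every $0<\eta<1$, at most
$$N=\exp\!\left(c_1\log\frac1q\cdot\frac{k^2\log^2(2k)}{\eta^2}\right)$$
clusters cover $\mathcal G_\epsilon$ apart from a set of $\mu_p$-measure at most $\eta$. Each of these clusters has measure at least $1/N$.

*The proof is in Appendix A.5.*

**Interpretation:** Widening a network cannot break a fixed share of its generalizing masks into ever smaller clusters. For fixed $k$ and $p=1/2$, if a positive fraction of the masks generalize, then one cluster contains $\Omega(2^d)$ masks.

### Theorem 4: Near-Optimality of the Count

There are absolute constants $c_2,\eta_0>0$ such that the following holds. Let $k\ge2$, $0<p<1$ and $0<\eta\le\eta_0$. For all large $d$, there is a single neuron with a squared-loss score of degree at most $k$, and a threshold $\epsilon$, for which every such cover needs at least
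$$\exp\!\left(c_2\log\frac1q\cdot\frac{k^2}{\eta^2}\right)$$
clusters. For $k=2$ the neuron is affine.

*The proof is in Appendix A.6.*

**Interpretation:** The exponent in Theorem 3 has the correct order in both $\eta$ and $p$. Its dependence on $k$ is correct up to $\log^2(2k)$.

### Theorem 5: Asymptotically Minimal Resistance

Fix $k,p,\eta$, and take $c_1$ sufficiently large in Theorem 3. For all large $d$, at most $N$ disjoint subsets $H_i\subseteq\mathcal G_\epsilon$ cover $\mathcal G_\epsilon$ apart from $\mu_p$-measure at most $\eta$, and
$$\frac2{d+1}\le\rho(x,y)\le\frac{2+o(1)}d\qquad\text{for all distinct }x,y\in H_i .$$
The $o(1)$ term is uniform over scores and thresholds.

*The proof is in Appendix A.7.*

**Interpretation:** Current may pass only through generalizing masks. Within each $H_i$, this restriction costs nothing to leading order compared with the full hypercube.

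## 5 Examples

Three exact examples show why the results take this form.

### 5.1 One Cluster Does Not Suffice

Take $f_M(z)=\sum_iM_iz_i-a$, where $a=\lceil pd\rceil$. Let the population be uniform on the labeled examples $(\mathbf 1,0)$ and $(\mathbf 0,1-a)$, and let the training set consist of the first. Then
$$C(M)=\tfrac12-\tfrac12(|M|-a)^2 .$$
At $\epsilon=1/4$, every mask outside the layer $|M|=a$ generalizes. There are two clusters, and the measure of each tends to $1/2$.

### 5.2 Noise Stability Does Not Bound the Count

Take $p=1/2$ and split the bits into blocks of sizes $n_i=4^{i+1}$, for $1\le i\le m$. Call a mask good if no block is exactly balanced. Block $i$ is balanced with probability at most $n_i^{-1/2}$, so at least half of the masks are good. A $\delta$-pair disagrees about goodness with probability at most
$$2\sum_i n_i^{-1/2}\min(1,\delta n_i)\lesssim\sqrt\delta .$$
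Yet the good set has $2^m$ components of equal measure, one for each choice of block majorities.

### 5.3 ReLUs After the Mask Can Destroy Connectivity

A combination of $d$ unmasked ReLUs computes a function $\phi$ with $\phi(j)=j\bmod2$ for $0\le j\le d$. With $n=d$, the data of Appendix A.6 then give $C(M)=\phi(|M|)^2/2$. At $\epsilon=1/4$, the generalizing masks are those of even weight, and all of them are isolated.

## 6 Conclusion

When the contribution score has bounded degree, dropout draws almost all of its generalizing subnetworks from boundedly many clusters. The same mass can be covered by boundedly many sets with asymptotically minimal internal resistance. Both facts follow from the algebraic form of the score, so they hold at every stage of training and at every threshold.

## 7 Limitations

We do not know whether the factor $\log^2(2k)$ in Theorem 3 is necessary. The results do not cover cross-entropy loss or general ReLU layers after the mask. The bounds are worst-case, and particular trained networks may have far fewer clusters. Our proof of Theorem 5 gives only a logarithmic rate of convergence.

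## References

1. N. Srivastava et al. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.
2. S. R. Dhayalkar. A combinatorial theory of dropout: subnetworks, graph geometry, and generalization. arXiv:2504.14762.
3. R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. arXiv:1906.06247.
4. A. Shevchenko and M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. arXiv:1912.10095.
5. T. Bıyıkoğlu, W. Hordijk, J. Leydold, T. Pisanski, and P. Stadler. Graph Laplacians, nodal domains, and hyperplane arrangements. *Linear Algebra Appl.*, 2004.
6. Y. He and Q. Zhao. Hypercube eigenfunctions with two strong nodal domains. arXiv:2609.21978.
7. L. Buhovsky et al. Coarse nodal count and topological persistence. arXiv:2206.06347.
8. D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.
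9. M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *GAFA*, 1993.
10. F. Chang, J. Slote, C.-K. Tseng, A. Volberg, and H. Zhang. Estimates for the Boolean surface area of polynomial threshold functions. arXiv:2604.08095.
11. C.-K. Tseng and A. Volberg. Small moments of the sensitivity of polynomial threshold functions. arXiv:2606.16004.
12. A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
13. OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.
14. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.
15. V. Kabanets, D. Kane, and Z. Lu. A polynomial restriction lemma with applications. *STOC*, 2017.
16. Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134.
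17. B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
18. L. Ben Efraim and F. Lust-Piquard. Poincaré type inequalities on the discrete cube and in the CAR algebra. *Probab. Theory Related Fields*, 2008.
19. P. Ivanisvili, R. van Handel, and A. Volberg. Rademacher type and Enflo type coincide. *Ann. of Math.*, 2020.
20. J. Neeman. Testing surface area with arbitrary accuracy. *STOC*, 2014.
21. R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. *JACM*, 2004.
22. R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge, 2016.
23. V. L. Alev, N. Anari, L. C. Lau, and S. Oveis Gharan. Graph clustering using effective resistance. *ITCS*, 2018.
24. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
25. B. Mohar. Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B*, 1989.

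## A Appendix

### A.1 Derivation of Lemma 1

Fix an input. In the first case, the output is affine in the mask. In the other cases, a masked weight layer raises the degree by at most one, and an activation of degree $a$ multiplies it by at most $a$. Squared loss at most doubles the degree. Averaging over data and subtracting the two losses do not increase it. ∎

### A.2 Derivation of Lemma 2

Let $\mathcal P_r$ be the space of functions of degree at most $r$, with $\mathcal P_r=0$ for $r<0$. Let $\Pi_r$ be the orthogonal projection onto it, acting coordinatewise on vector-valued functions. The eigenvalue of $A$ on Fourier level $i$ is $d-2i$. Hence $A=2\sum_{r=0}^{d-1}\Pi_r-d$, and
$$D_\Phi=2\sum_{r=0}^{d-1}\bigl(\Pi_r\Phi\Pi_r^\perp-\Pi_r^\perp\Phi\Pi_r\bigr).$$

The operator $\Pi_r^\perp\Phi\Pi_r$ has operator norm at most one. It vanishes on $W\mathcal P_{r-m}\subseteq\mathcal P_r$, because $\Phi Wg=Ng$ has degree at most $r$ for $g\in\mathcal P_{r-m}$. Multiplication by $W$ is injective, so the rank is at most
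$$\dim\mathcal P_r-\dim\mathcal P_{r-m}=\sum_{r-m<i\le r}\binom di .$$
These ranks sum to at most $m2^d$. Thus $\sum_r\|\Pi_r^\perp\Phi\Pi_r\|_1\le m$.

Multiplication by $(-1)^{|x|}$ commutes with $\Phi$ and conjugates $\Pi_r$ to $\Pi_{d-1-r}^\perp$. The other terms therefore obey the same bound, which gives $\|D_\Phi\|_1\le4m$.

Write $D=D_\Phi$, and let $a_{xy}=|\Phi(x)-\Phi(y)|$ on edges. The diagonal entries of $D^*D$ are $|\nabla\Phi|^2(x)$. An off-diagonal entry vanishes unless $x,x'$ are at distance two. In that case they have two common neighbors $y$, and
$$|(D^*D)_{xx'}|^2\le2\sum_y a_{xy}^2a_{yx'}^2 .$$
Summing all squared entries gives $\|D\|_4^4\le3\,\mathbb E|\nabla\Phi|^4$. Finally, Hölder's inequality for singular values gives
$$\mathbb E|\nabla\Phi|^2=\|D\|_2^2\le\|D\|_1^{2/3}\|D\|_4^{4/3}.\qquad∎$$

### A.3 Derivation of Theorem 1 and Corollary 1.1

Assume $P$ is nonconstant, since otherwise $\chi=1$ works. Put $\partial_jP(x)=P(x^j)-P(x)$ and $\partial_T=\prod_{j\in T}\partial_j$. Each $\partial_TP$ has degree at most $k$, and it vanishes if $|T|>k$. For $R\subseteq[d]$, define
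$$F_R=(\partial_TP)_{T\subseteq R,\ |T|\le k},\qquad W_R=|F_R|^2\ge P^2>0 .$$
Let $R$ contain each coordinate independently with probability $\lambda$, and set
$$\chi=\mathbb E_R\,[P^2/W_R].$$

Lemma 2 and convexity give $\|D_\chi\|_1\le8k$. A crossing direction $j$ satisfies $(\partial_jP)^2\ge P^2$. Therefore
$$\chi(x)\le\mathbb E\frac1{1+\mathrm{Bin}(s(x),\lambda)}\le\frac1{\lambda(s(x)+1)} .$$
It remains to bound $\mathbb E(1-\chi)$. Below, expectations are over both $x$ and $R$, and $R\pm j$ denotes insertion or removal of $j$.

**Step 1: two moment estimates.** For a nonzero vector $v=(v_T)$, let $n(v)=\sum_T|T|v_T^2/|v|^2\in[0,k]$. Define
$$n_R=n(F_R),\qquad \gamma_j(R)=1-\frac{W_R}{W_{R+j}}\quad(j\notin R),\qquad \Gamma_R=\sum_{j\notin R}\gamma_j(R).$$
Then $1-P^2/W_R\le n_R=\sum_{j\in R}\gamma_j(R-j)$. Put $J(\lambda)=\mathbb E n_R/\lambda>0$. It suffices to prove $J(\lambda)\lesssim k^{9/2}\lambda^{-1/2}$.

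For any function $g$,
$$\mathbb E\sum_{j\notin R}g(R,j)=\frac{1-\lambda}\lambda\,\mathbb E\sum_{j\in R}g(R-j,j).\tag{1}$$
In particular, $\mathbb E\Gamma_R=(1-\lambda)J$.

Take distinct $i,j\notin R$, write $a_i=W_{R+i}-W_R$, and suppose $a_i\ge a_j$. Since $W_{R+i+j}\ge W_R+a_i+a_j$,
$$\gamma_i(R+j)\ge\frac{a_i}{W_R+a_i+a_j}\ge\frac{\gamma_i(R)}2 .$$
It follows that $\Gamma_R^2\le\Gamma_R+4\sum_{j\notin R}\gamma_j(R)\Gamma_{R+j}$. By (1), the last sum has expectation $\frac{1-\lambda}{\lambda}\mathbb E[n_R\Gamma_R]$. Using $n_R\le k$, we obtain
$$\mathbb E\Gamma_R^2\le5kJ/\lambda.\tag{2}$$

**Step 2: adding one coordinate.** Fix $x$, $R$ and $j\notin R$. Write $v=F_R(x)$, $v'=F_R(x^j)$ and $g=v'-v$. The vector $F_{R+j}(x)$ consists of $v$ and $g$, with $j$ added to each index of $g$. Thus $\gamma=\gamma_j(R)=|g|^2/(|v|^2+|g|^2)$, and
$$n_{R+j}-n_R=\gamma+\gamma\,\bigl(n(g)-n(v)\bigr).\tag{3}$$
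The last term is read as zero when $g=0$.

Let $\Phi=F_RF_R^\top/W_R$, with the Frobenius norm on matrices. Two rank-one orthogonal projections at angle $\alpha$ differ by a matrix whose only possible nonzero eigenvalues are $\pm\sin\alpha$. Hence
$$|\Phi(x^j)-\Phi(x)|=\sqrt2\sin\angle(v,v'),\qquad |n(g)-n(v)|\le k\sin\angle(v,g).$$
The vectors $g$ and $v'$ have the same component orthogonal to $v$, so $|g|\sin\angle(v,g)=|v'|\sin\angle(v,v')$. Also $|v'|^2\le2(|v|^2+|g|^2)$. Together these give
$$\gamma\,|n(g)-n(v)|\le k\sqrt\gamma\;|\Phi(x^j)-\Phi(x)|.\tag{4}$$

Moreover, $\sin^2\angle(v,v')\le\min(1,|g|^2/|v|^2)\le2\gamma$. Consequently
$$\Lambda:=\sum_{j\notin R}|\Phi(x^j)-\Phi(x)|^2\le4\Gamma_R .$$
Apply Lemma 2, with $m=2k$, on each subcube obtained by fixing the bits in $R$. Averaging with Jensen's inequality and using (2), we get
$$\mathbb E\Lambda\lesssim k^{2/3}(\mathbb E\Lambda^2)^{1/3}\lesssim k\,(J/\lambda)^{1/3}.\tag{5}$$

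**Step 3: a differential inequality.** Differentiating the product law of $R$ gives
$$(\lambda J)'=\frac1{1-\lambda}\,\mathbb E\sum_{j\notin R}(n_{R+j}-n_R).$$
The first term of (3) contributes exactly $J$. By (4), Cauchy–Schwarz and (5),
$$\lambda|J'|\le2k\sqrt{J\,\mathbb E\Lambda}\lesssim k^{3/2}J^{2/3}\lambda^{-1/6}.$$
Thus $|(J^{1/3})'|\lesssim k^{3/2}\lambda^{-7/6}$. Integrating from $\lambda$ to $1/2$ and using $J(1/2)\le2k$ yields $J^{1/3}\lesssim k^{3/2}\lambda^{-1/6}$. This proves Theorem 1.

For the corollary, the tail bound is trivial if $m<4$. Otherwise take $\lambda=2/m$. Then $\chi\le1/2$ on $\{s\ge m\}$, so $\Pr[s\ge m]\le2\,\mathbb E(1-\chi)$. Finally, $\mathbb E\sqrt s\le\sum_{m=1}^d m^{-1/2}\Pr[s\ge m]$. ∎

### A.4 Derivation of Theorem 2

**Step 1: from commutators to noise.** Suppose $u:V\to[-1,1]$ and $D_u=X+Y$. We claim that, for a $\delta$-pair,
$$\mathbb E(u(x)-u(y))^2\lesssim\sqrt\delta\,\|X\|_1+\delta\,\|Y\|_2^2.\tag{6}$$
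Let $t=\arcsin\sqrt\delta$. The squared moduli of the entries of $e^{itA}$ are the transition probabilities of $\delta$-noise. So $\Delta=e^{itA}u-ue^{itA}$ has $\|\Delta\|_2^2$ equal to the left side of (6). Its operator norm is at most two, and
$$\Delta=i\int_0^t e^{i\tau A}D_u\,e^{i(t-\tau)A}\,d\tau .$$
Taking the normalized trace against $\Delta^*$ gives $\|\Delta\|_2^2\le2t\|X\|_1+t\|\Delta\|_2\|Y\|_2$. Hence $\|\Delta\|_2^2\le4t\|X\|_1+t^2\|Y\|_2^2$, proving (6).

**Step 2: sorting crossing edges by scale.** Let $I=\lceil\log_4k^7\rceil$ and $\delta_i=4^{-i}\delta$ for $0\le i\le I$. Write $f=\operatorname{sgn}P$. Let $e_i(x)$ be the probability that $\delta_i$-noise applied to $x$ changes $f$. Put $U_i=\{e_i>1/4\}$. By (F1),
$$\Pr[U_i]\le4\,\mathbb Ee_i\lesssim k\sqrt{\delta_i}.\tag{7}$$
Let $E_i$ be the set of crossing edges with neither end in $U_i$.

Let $\pi=\mathrm{Bernoulli}(\delta_i)^d$ and $f_i(x)=\mathbb E_{z\sim\pi}f(x\oplus z)=f(x)(1-2e_i(x))$. Then
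$$f_i(x^j)-f_i(x)=\mathbb E_{z\sim\pi}[f(x\oplus z)\,\xi_j],\qquad \xi_j=\frac{\pi(z^j)}{\pi(z)}-1 .$$
The $\xi_j$ are independent and centered, with variance $(1-2\delta_i)^2/(\delta_i(1-\delta_i))\le1/\delta_i$. The function $f_i$ changes by at least one along each edge of $E_i$. Bessel's inequality therefore gives
$$\deg_{E_i}(x)\le|\nabla f_i|^2(x)\le\frac{4e_i(x)(1-e_i(x))}{\delta_i}\le\frac1{\delta_i}.\tag{8}$$

**Step 3: splitting the commutator.** Take $\chi$ from Theorem 1 with $\lambda=\delta_I\le\delta k^{-7}$. Then $\mathbb E(1-\chi)\lesssim k\sqrt\delta$. Let $h:V\to\{\pm1\}$ be constant on cells, and put $u=\chi h\chi$. The product rule gives
$$D_u=D_\chi h\chi+\chi hD_\chi+B,\qquad B=\chi D_h\chi .$$
The first two terms have total $\|\cdot\|_1$ norm at most $16k$. The matrix $B$ is supported on crossing edges and on $Z$, and $|B_{xy}|\le2\chi(x)\chi(y)$.

Let $Y$ be the part of $B$ on $E_0\cup Z$. By (7) and (8),
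$$\|Y\|_2^2\lesssim k/\sqrt\delta+\mathbb Eb .$$

Assign each remaining crossing edge to one of its ends as follows.

- If it belongs to some $E_i$, take the least such $i$. Then $i\ge1$, and the edge has an end in $U_{i-1}$. Assign it to that end.
- Otherwise it has an end in $U_I$. Assign it to that end.

A group of $m$ edges assigned to $x$ contributes one row and one column to $B$. The $\|\cdot\|_1$ norm of this contribution is at most $4\cdot2^{-d}\chi(x)\sqrt m$. For edges of the first kind with index $i$, (8) gives $m\le1/\delta_i$. For edges of the second kind, $\chi(x)\sqrt m\le\sqrt{\chi(x)s(x)}\le\delta_I^{-1/2}$. Thus $X=D_u-Y$ satisfies
$$\|X\|_1\le16k+4\sum_{i=1}^I\frac{\Pr[U_{i-1}]}{\sqrt{\delta_i}}+4\,\frac{\Pr[U_I]}{\sqrt{\delta_I}}\lesssim k\log(2k).$$

We also have $\mathbb E(h-u)^2\le2\,\mathbb E(1-\chi)\lesssim k\sqrt\delta$. Combining this with (6) gives
$$\Pr[h(x)\ne h(y)]\lesssim k\log(2k)\sqrt\delta+\delta\,\mathbb Eb .$$
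Now choose the signs of $h$ independently and uniformly on the cells. The left side averages to $\frac12\Pr[K(x)\ne K(y)]$. ∎

### A.5 Derivation of Theorem 3

We prove that, for every $Z$ and $0<\delta\le1/2$,
$$\mu_p\bigl\{x:\mu_p(K(x))\le(q/9)^{3/\delta}\bigr\}\lesssim k\log(2k)\sqrt\delta+\delta\,\mathbb E_{\mu_p}b.\tag{9}$$

Choose a random subcube by leaving each bit free with probability $2q$, independently, and otherwise fixing it to its likelier value. Draw a $\delta$-pair $(x,y)$ in this subcube. Both $x$ and $y$ have law $\mu_p$. Restriction does not increase degree, and a path in the subcube is a path in $G$. Theorem 2 therefore bounds $\Pr[K(x)\ne K(y)]$ by a constant times the right side of (9).

The pairs $(x_j,y_j)$ are independent and have correlation $1-\delta/(1-q)\in[0,1-\delta]$. Let $K$ be a cell of measure $\alpha\le(q/9)^{3/\delta}$. Let $g$ be the projection of $1_K$ in $L^2(\mu_p)$ onto degrees at most $2/\delta$. Hölder's inequality and (F2) give
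$$\mathbb E_{\mu_p}g^2=\mathbb E_{\mu_p}[1_Kg]\le\alpha^{3/4}(9/q)^{1/(2\delta)}\bigl(\mathbb E_{\mu_p}g^2\bigr)^{1/2}.$$
Hence $\mathbb E_{\mu_p}g^2\le(9/q)^{1/\delta}\alpha^{3/2}\le\alpha/18$. The noise multiplies every higher Fourier level by at most $e^{-2}$. Therefore
$$\Pr[x\in K,\ y\in K]\le\alpha/18+e^{-2}\alpha\le\alpha/2 .$$
Summing over these cells bounds the left side of (9) by $2\Pr[K(x)\ne K(y)]$. This proves (9).

Take $Z$ empty and $\delta=c\,\eta^2/(k\log(2k))^2$, with $c$ a small absolute constant. The cells of measure at most $(q/9)^{3/\delta}$ have total measure at most $\eta$. There are at most $(9/q)^{3/\delta}$ other cells. Since $\log(9/q)\lesssim\log(1/q)$, the theorem follows. ∎

### A.6 Derivation of Theorem 4

By Stirling's formula, there are absolute constants $c_0>0$ and $\sigma_0\ge2$ with the following property. A binomial variable with standard deviation $\sigma\ge\sigma_0$ gives probability at least $c_0/\sigma$ to each integer within $\sigma$ of its mean.

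Put $m=\lfloor k/2\rfloor$. Choose the least $n$ for which $\sigma=\sqrt{np(1-p)}\ge c_0m/(4\eta)$. If $\eta_0$ is small enough, then
$$\max(\sigma_0,2m)\le\sigma\le c_0m/(2\eta).$$
For $d\ge n$, consider the neuron
$$f_M(z)=\phi\Bigl(\sum_{i\le n}M_iz_i\Bigr),\qquad \phi(t)=\prod_{j=0}^{m-1}\bigl(t-\lceil np\rceil-2j\bigr).$$
Let the population be uniform on $(\mathbf 0,\phi(0))$ and $(\mathbf 1,0)$, and let the training set consist of the first example. With $S=\sum_{i\le n}M_i$, the score is $C=\phi(S)^2/2$, which has degree at most $k$.

At $\epsilon=1/4$, a mask generalizes exactly when $S$ is a root of $\phi$. All $m$ roots lie within $\sigma$ of $np$, so $\mu_p(\mathcal G_\epsilon)\ge c_0m/\sigma\ge2\eta$.

No two roots are consecutive. Hence the first $n$ bits are constant on each cluster. At least $nq-\sigma\ge\sigma^2/2$ of these bits have values of probability $q$. Each cluster therefore has measure at most $q^{\sigma^2/2}$, and a cover needs at least $\eta\,q^{-\sigma^2/2}$ clusters. For small $\eta_0$, the factor $\eta$ is absorbed into the constant in the exponent. ∎

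### A.7 Derivation of Theorem 5

Here $O(\cdot)$, $\Omega(\cdot)$ and $o(\cdot)$ may depend on $k,p,\eta$. Write $\mu=\mu_p$. For a function $h$ on $\mathcal G_\epsilon$, let $\mathcal E(h)$ be the sum of its squared differences over the induced edges. Dirichlet's principle states that $\rho(x,y)$ is the least constant satisfying
$$(h(x)-h(y))^2\le\rho(x,y)\,\mathcal E(h)\quad\text{for all }h.$$
Taking $h=1_x-1_y$, for which $\mathcal E(h)\le2d+2$, proves the lower bound.

For the upper bound, set
$$w=\sqrt{d\log d},\qquad w_0=\sqrt d\,(\log d)^{1/4},\qquad r=\lfloor\sqrt d\,(\log d)^{-1/4}\rfloor ,$$
and let $\mathcal B(t)=\{x:\bigl||x|-pd\bigr|\le t\}$. Hoeffding's inequality gives $\mu(\mathcal B(w)^c)\le2d^{-2}$ and $\mu(\mathcal B(w_0)^c)=o(1)$.

**Step 1: removing bottlenecks.** Give an edge $xy$ the weight $\mu(x)+\mu(y)$. The weight of $Z$ is then $\mathbb E_\mu b$. Start with $Z$ equal to the set of edges meeting $\mathcal B(w)^c$, which has weight $O(1/d)$.

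Suppose some cell $K$ contains a set $S$ with $0<\mu(S)\le\mu(K)/2$ whose undeleted boundary has weight less than $d^{-2}\mu(S)$. Add that boundary to $Z$, and charge $d^{-2}\mu(x)$ to each $x\in S$. Repeat until no such set exists.

Each charge to $x$ at least halves the measure of its cell. So $x$ is charged at most $d\log_2(1/q)$ times, and finally $\mathbb E_\mu b=O(1/d)$. By (9), at most $N$ of the final cells cover $\mathcal G_\epsilon$ apart from measure $\eta/2$.

Within $\mathcal B(w)$, vertex measures differ by a factor $e^{O(w)}$. Every final cell $K\subseteq\mathcal B(w)\cap\mathcal G_\epsilon$ therefore satisfies (F3) with $\iota=e^{-O(w)}$. If $\bar h$ is the unweighted mean of $h$ on $K$, then
$$\sum_{z\in K}(h(z)-\bar h)^2\le e^{O(w)}\mathcal E(h).\tag{10}$$

**Step 2: most short paths survive.** Starting from $x$, flip $r$ distinct uniformly chosen bits, one at a time. Let $\beta(x)$ be the probability that this path uses a crossing edge or an edge of $Z$.

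Let $x\sim\mu$, and let $X_i$ be the position after $i\le r$ steps. For $z\in\mathcal B(2w_0)$, Maclaurin's inequality gives
$$\frac{\Pr[X_i=z]}{\mu(z)}=\binom di^{-1}\sum_{|T|=i}\prod_{j\in T}\frac{\mu(z^j)}{\mu(z)}\le\Bigl(\frac1d\sum_j\frac{\mu(z^j)}{\mu(z)}\Bigr)^i=\bigl(1+O(w_0/d)\bigr)^i=O(1).$$

In the random subcube of A.5, each bit is free with conditional probability at least $q$, given $x$. Thus (F1) implies $q\,\mathbb E_\mu s\le8k\sqrt d$. A path starting in $\mathcal B(w_0)$ stays in $\mathcal B(2w_0)$. A union bound over its steps gives
$$\mathbb E_\mu[\beta\,1_{\mathcal B(w_0)}]=O\!\left(\frac rd\,\mathbb E_\mu(s+b)\right)=O\bigl((\log d)^{-1/4}\bigr).$$

From each cell selected in Step 1, keep the points $x\in\mathcal B(w_0)$ with $\beta(x)\le(\log d)^{-1/8}$. Call the resulting sets $H_i$. By Markov's inequality this discards measure $o(1)$, so the covering claim holds.

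**Step 3: bounding resistance.** Let $x,y\in H_i$ be distinct. Their common cell lies in $\mathcal B(w)$. Condition the path from $x$ to avoid deleted edges. Let $\pi_x(e)$ be the probability that it uses $e$, and let $\nu_x$ be the law of its endpoint. Define $\pi_y$ and $\nu_y$ likewise. Summing differences along the paths and applying Cauchy–Schwarz gives
$$|h(x)-h(y)|\le|\pi_x+\pi_y|\sqrt{\mathcal E(h)}+|\mathbb E_{\nu_x}h-\mathbb E_{\nu_y}h|,\tag{11}$$
where $|\pi_x+\pi_y|$ is the Euclidean norm over edges.

Each atom of $\nu_x$ or $\nu_y$ is at most $2/\binom dr=\exp(-\Omega(\sqrt d\,(\log d)^{3/4}))$. This decay dominates $e^{O(w)}$. By (10) and Cauchy–Schwarz, the last term of (11) is $o(d^{-1/2})\sqrt{\mathcal E(h)}$.

Before conditioning, step $j+1$ is uniform on the $d\binom{d-1}j$ edges between distances $j$ and $j+1$ from the start. Conditioning increases each probability by a factor at most $1+o(1)$. All steps after the first thus contribute $O(r/d^2)=o(1/d)$ to $|\pi_x|^2$, and likewise to $|\pi_y|^2$. The two first steps are supported on stars that share at most one edge, with probability at most $(1+o(1))/d$ per edge. Hence
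$$|\pi_x+\pi_y|^2\le\frac{2+o(1)}d .$$
Substituting into (11) and applying Dirichlet's principle completes the proof. ∎
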